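\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathbf P}\newcommand{\ps}{\mathbf P_*}\newcommand{\E}{\mathbf E}
\newcommand{\bb}{\bm\beta}\newcommand{\tht}{\bm\theta}
\newcommand{\ep}{\varepsilon}\newcommand{\eb}{\bm\varepsilon}
\newcommand{\A}{\mathbf A}\newcommand{\C}{\mathbf C}\newcommand{\D}{\mathbf D}
\newcommand{\Hb}{\mathbf H}\newcommand{\I}{\mathbf I}\newcommand{\N}{\mathbf N}
\newcommand{\R}{\mathbf R}\newcommand{\Sv}{\mathbf S}\newcommand{\T}{\mathbf T}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}
\newcommand{\ab}{\mathbf a}\newcommand{\bn}{\mathbf b_n}\newcommand{\db}{\mathbf d}
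\newcommand{\gb}{\mathbf g}\newcommand{\mb}{\mathbf m}\newcommand{\rb}{\mathbf r}
\newcommand{\tb}{\mathbf t}\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}
\newcommand{\hb}{\mathbf h}\newcommand{\one}{\mathbf 1}\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Second order correctness of the bootstrap for the\\
Adaptive LASSO without Edgeworth expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee and Lahiri [\textit{Ann. Statist.} \textbf{41} (2013) 1232--1259]
stated that, in increasing dimension, the residual bootstrap approximates the
law of a studentized Adaptive LASSO estimator with error $o_p(n^{-1/2})$,
uniformly over convex sets. Existing proofs of such results construct two
Edgeworth expansions and compare them. We give a short proof that uses no
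expansion. Cram\'er's condition allows the indicator of a set to be replaced by
a smooth function at a cost of $O(n^{-1})$, and Lindeberg's method then compares
the statistic directly with its bootstrap version. We also show that the
original statement needs a correction: it can fail with a single nonzero
coefficient and Gaussian errors. We add two conditions. The first is sharp up to
a logarithmic factor, by three counterexamples. The second is restrictive only
when the nonzero coefficients are numerous and some of them are very small.
\end{abstract}

\section{Introduction}

Suppose that responses $y_1,\dots,y_n$ follow the linear model
\begin{equation}\label{model}
y_i=\xb_i'\bb_n+\ep_i,\qquad i=1,\dots,n,
\end{equation}
with nonrandom $\xb_i\in\mathbb R^p$, $p=p_n\le n$, and independent and
identically distributed (i.i.d.) errors. Starting from the ordinary least
squares (OLS) estimator $\widetilde\bb_n$, Zou (2006) defined the Adaptive LASSO
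(ALASSO) estimator
\begin{equation}\label{alasso}
\widehat\bb_n=\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\
\sum_{i=1}^n(y_i-\xb_i'\mathbf u)^2
+\lambda_n\sum_{j=1}^p|\widetilde\beta_j|^{-\gamma}|u_j|,
\end{equation}
where $\lambda_n,\gamma>0$. For a $q\times p$ matrix $\D_n$ with $q$ fixed, put
\[
\T_n=\sqrt n\,\D_n(\widehat\bb_n-\bb_n),\qquad \R_n=\T_n/\widehat\sigma_n,
\]
where $\widehat\sigma_n^2$ is the empirical variance of the residuals. Let
$\R_n^*$ be the residual bootstrap version of $\R_n$, and let $\cC_q$ be the
class of convex Borel subsets of $\mathbb R^q$. The main theorem of Chatterjee
and Lahiri (2013, Theorem 4.2; hereafter CL) asserts \emph{second order
correctness}:
\begin{equation}\label{soc}
\Delta_n^*\equiv\sup_{B\in\cC_q}
\bigl|\ps(\R_n^*\in B)-\pr(\R_n\in B)\bigr|=o_p(n^{-1/2}).
\end{equation}
The argument of CL passes through a multivariate Edgeworth expansion (EE) for
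$\R_n$, carried to a high order in the bias, and through a second EE for
$\R_n^*$. Our aim is a proof of \eqref{soc} that needs neither.

We first have to correct the statement. \emph{Under the hypotheses printed in CL,
\eqref{soc} is false}; see Theorem~\ref{thm-neg}. Those hypotheses leave three
sources of error uncontrolled: the sensitivity of the bias to $\bb_n$, the effect
of a shrunken residual variance on the standardized bias, and the effect of
distorted residuals on the skewness. Condition (C.7) below bounds these three
terms, and none of them can be left out of it. A second condition, (C.8), ensures
that the nonzero coefficients are estimated with small relative error. We do not
claim that (C.8) is necessary. It is automatic if the number $p_0$ of nonzero
coefficients is $o(n^{1/2})$, and also if these coefficients are all at least of
order $n^{-1/3}$.

With these two conditions, Theorem~\ref{thm-main} gives \eqref{soc} for the same
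statistic, the same class of sets and the same six moments as in CL, together
with an explicit rate. It permits $p=n$, and $p_0$ may grow as fast as $n$ up to
a power of $\log n$. The correlation condition (C.1) of CL is not needed, and
Cram\'er's condition is required only for $\ep_1$, not for $(\ep_1,\ep_1^2)$.
Corollary~\ref{cor} gives ranges of the parameters in which the hypotheses of CL
suffice as they stand.

The proof rests on one observation. After a negligible perturbation, the
characteristic function of the studentized statistic is smaller than any power of
$n^{-1}$ outside a ball of radius $\log n$. Its law is therefore almost unchanged
by convolution with a kernel whose Fourier transform equals one on that ball.
Moving the kernel onto the indicator of $B$ produces a smooth test function, with
third derivatives of order $(\log n)^3$, at a cost of $O(n^{-1})$. We may then
exchange the errors for standardized resampled residuals one at a time. The two
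laws have the same mean and variance, so each exchange costs only their
discrepancy on functions with bounded third derivative. The same kernel bounds
the probability of falling near the boundary of $B$, which disposes of all
remainder terms. The only outside results used are the inequalities of Hoeffding
and of Fuk and Nagaev, and the bound on the Gaussian measure of a convex shell.

Section~2 lists the conditions, Section~3 states the main result and Section~4
gives the counterexamples. Complete proofs are in Section~5.

The closest work, after CL, is that of Das, Gregory and Lahiri (2019) on the
perturbation bootstrap for the ALASSO and of Das, Chatterjee and Lahiri (2019) on
general penalties. Both use EEs, and both add restrictions to those of CL; see
Section~2.2. Our first step, which solves \eqref{alasso} on the true support, is
standard [cf.\ CL and Wainwright (2009)]. The exchange argument is due to
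Lindeberg (1922), and the metric that goes with it to Zolotarev (1976). Deng and
Zhang (2020) and Zhilova (2020) apply Lindeberg's method with moment matching to
the bootstrap of sums. Regularization by a kernel with vanishing moments is used
by Bally, Caramellino and Poly (2018) under a Doeblin condition, which a
bootstrap law does not satisfy. Lemma~\ref{lem-smooth}(b) is a randomized
concentration inequality in the spirit of Chen and Shao (2007) and Shao and Zhang
(2022), and conditioning on blocks of observations is a classical device [cf.\
Callaert and Janssen (1978)]. The distortion of residuals in high dimensions is
discussed by Bickel and Freedman (1983) and El Karoui and Purdom (2018).

\section{Preliminaries and the regularity conditions}

\subsection{Theoretical set up}
We usually drop the index $n$, and we order the covariates so that
$\beta_j\ne0$ exactly for $j\le p_0$. Let $\X$ be the design matrix, $\X_1$ its
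first $p_0$ columns and $\Hb$ the orthogonal projection onto their span. Put
$\C=\X'\X/n$, assumed invertible, $\C_{11}=\X_1'\X_1/n$ and
$\tilde\xb_i=\C^{-1}\xb_i$. The other blocks of $\C$ are $\C_{12}$, $\C_{21}$ and
$\C_{22}$. As in CL, $\operatorname{tr}(\D\D')=O(1)$, and $\D^{(1)}$ consists of
the first $p_0$ columns of $\D$. Define
\begin{align*}
\gb_1,\dots,\gb_{p_0}&:\ \text{the columns of }\D^{(1)}\C_{11}^{-1},\\
\mb_1',\dots,\mb_{p_0}'&:\ \text{the rows of }n^{-1/2}\C_{11}^{-1}\X_1',\\
\ab_1,\dots,\ab_n&:\ \text{the columns of }\A=n^{-1/2}\D^{(1)}\C_{11}^{-1}\X_1'.
\end{align*}
To first order, $\T_n$ equals $\A\eb-\bn$. The bias $\bn$, its sensitivity
$\kappa_n$ and the Lyapunov sum $\ell_n$ are
\[
\bn=\frac{\lambda_n}{2\sqrt n}\sum_{j\le p_0}\frac{\sgn(\beta_j)}{|\beta_j|^\gamma}\gb_j,
\qquad
\kappa_n=\sum_{j\le p_0}\kappa_{j,n},\quad
\kappa_{j,n}=\frac{\lambda_n\|\gb_j\|}{\sqrt n\,|\beta_j|^{\gamma+1}},
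\qquad
\ell_n=\sum_{i=1}^n\|\ab_i\|^3 .
\]
Throughout, $L=\log n$, $\iota=\sqrt{-1}$, and $K,c$ are positive constants that
may change from line to line.

\subsection{Conditions}
The first six conditions are those of CL, with moment order $r=6$. Each is
required for some $\delta\in(0,1)$ and all large $n$.
\begin{enumerate}
\item[(C.1)] $(\xb'\C_{12}\yb)^2\le\delta^2(\xb'\C_{11}\xb)(\yb'\C_{22}\yb)$ for
all $\xb,\yb$.
\item[(C.2)] The eigenvalues of $\C_{11}$ exceed $cn^{-a}$ for some $a\in[0,1]$,
and $\max_{j\le p}n^{-1}\sum_i(x_{i,j}^6+\tilde x_{i,j}^6)\le K$.
\item[(C.3)] The eigenvalues of $\A\A'=\D^{(1)}\C_{11}^{-1}\D^{(1)\prime}$ lie in
$(\delta,\delta^{-1})$.
\item[(C.4)] $cn^{-b}\le|\beta_j|\le K$ for $j\le p_0$, where $0\le b<1/2$ and
$a+2b\le1$.
\item[(C.5)] $\E\ep_1=0$, $\E\ep_1^2=\sigma^2>0$, $\E\ep_1^6<\infty$ and
$\limsup_{|t|\to\infty}|\E e^{\iota t\ep_1}|<1$.
\item[(C.6)] The penalty satisfies
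\begin{align*}
\lambda_n/\sqrt n&\le\delta^{-1}n^{-\delta}
\min\{n^{-b\gamma}p_0^{-1},\ n^{-b\gamma-a/2}p_0^{-1/2},\ n^{-a}\},\\
n^{\gamma/2}\lambda_n/\sqrt n&\ge\delta n^\delta
\max\{n^ap_0,\ p_0^{3/2}n^{b(1-\gamma)_+}\}.
\end{align*}
\end{enumerate}
Theorem 4.2 of CL assumes also that $(\ep_1,\ep_1^2)$ satisfies Cram\'er's
condition and that the eigenvalues of the covariance matrix of
$(\A\eb,n^{-1/2}\sum_i\ep_i^2)$ exceed $\delta$. We denote this full set of
hypotheses by (C.1)$'$--(C.6)$'$. Our two additions are the following.
\begin{enumerate}
\item[(C.7)] $\displaystyle\Theta_n\equiv\kappa_n
+\|\bn\|\Bigl(1+\frac{p_0}{\sqrt n}\Bigr)
+\ell_n\Bigl(1+\frac{p_0}{\sqrt n}\Bigr)=o(L^{-4})$.
\item[(C.8)] $\displaystyle\omega_n\equiv\sum_{j\le p_0}(\sqrt n\,\beta_j)^{-6}
\sum_{i=1}^n m_{j,i}^6\to0$.
\end{enumerate}

Condition (C.7) can be read as follows. The bootstrap estimates $\bb_n$ with an
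error of order $n^{-1/2}$, which the bias multiplies by $\kappa_n$. It estimates
the error law to within about $n^{-1/2}+p_0/n$, and this is multiplied by
$\|\bn\|$ and by $\ell_n$. The total is $\Theta_n/\sqrt n$. By (C.3) and
H\"older's inequality,
\begin{equation}\label{ell}
\ell_n\ge cn^{-1/2},\qquad\text{and hence}\qquad n^{-1/2}+p_0/n\le K\Theta_n .
\end{equation}

As for (C.8), we check in Section~5.3 that (C.2) and (C.4) imply
\begin{equation}\label{omega}
\omega_n\le K\min\{p_0n^{6b-3},\ p_0^4n^{-2}\}.
\end{equation}
So (C.8) follows from the other conditions if $b\le1/3$ or if $p_0=o(n^{1/2})$.

For the ALASSO, Das, Gregory and Lahiri (2019) and Das, Chatterjee and Lahiri
(2019) assume $p_0=o(n^{1/2}L^{-3/2})$ and a moment bound that gives
$\ell_n=O(n^{-1/2})$. In that case (C.8) holds and (C.7) reduces to
$\kappa_n=o(L^{-4})$. In the second of these papers, a bound on the second
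derivative of the penalty plays the role of the bound on $\kappa_n$.

\section{Accuracy of the bootstrap}

\subsection{The residual bootstrap}
Let $e_i=y_i-\xb_i'\widehat\bb_n$, $\check e_i=e_i-n^{-1}\sum_ke_k$ and
$\widehat\sigma_n^2=n^{-1}\sum_i\check e_i^2$. Given the data, draw
$e_1^*,\dots,e_n^*$ independently from the empirical law of the $\check e_i$ and
set $y_i^*=\xb_i'\widehat\bb_n+e_i^*$. Recomputing the OLS estimator, the ALASSO
estimator and the residual variance from the $y_i^*$, and centering at
$\widehat\bb_n$, gives $\T_n^*$ and $\R_n^*$. We write $\ps$ for probability
given the data. If a residual variance vanishes, we leave the statistic
unstudentized.

\subsection{Rate of bootstrap approximation for $\R_n$}

\begin{theorem}\label{thm-main}
Under conditions \textup{(C.2)--(C.8)},
\[
\Delta_n^*=O_p\biggl(\frac{\Theta_n(\log n)^4}{\sqrt n}
+\frac{\sqrt{p_0}\,\log n}{n}\biggr)=o_p(n^{-1/2}).
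\]
\end{theorem}

For bounded $p_0$ the rate is $O_p(L^4\{n^{-1}+\kappa_nn^{-1/2}\})$, however
large $p\le n$ may be. The next result is phrased in the parameters of CL alone.

\begin{corollary}\label{cor}
Assume \textup{(C.2)--(C.6)} and let $\eta>0$. Then \eqref{soc} holds in each of
the following cases:
\begin{enumerate}
\item[\textup{(a)}] $p_0=O(n^{1/3-\eta})$, and the first inequality of
\textup{(C.6)} holds with some $\delta>b$ (which is automatic if $b=0$);
\item[\textup{(b)}] $p_0=O(n^{4/7-\eta})$ and $a=b=0$.
\end{enumerate}
\end{corollary}

\section{Failure of second order correctness}

Let $n$ run through the powers of $16$; other sample sizes can be filled in by
appending zero rows to the design. Let $\hb_1=\one,\hb_2,\dots,\hb_n$ be the
columns of the Sylvester--Hadamard matrix, which are orthogonal and have entries
$\pm1$. Let $t_n\to\infty$, as slowly as we please, with $1\le t_n\le n^{1/8}$.
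In all three examples, $q=1$ and $p=p_0+1$.

\begin{example}[one small coefficient]
Take $\X=(\hb_1,\hb_2)$, $\bb_n=(n^{-1/4},0)'$, $\D=(1,0)$, $\gamma=2$,
$\lambda_n=2t_nn^{-1/4}$ and $N(0,1)$ errors. Then $\kappa_n=2t_n$.
\end{example}

\begin{example}[shrunken residuals]
Take $p_0=n^{3/4}$ and $\bar\hb=p_0^{-1}\sum_{j\le p_0}\hb_{j+1}$. The columns of
$\X$ are $\hb_{j+1}-\bar\hb+\hb_1/p_0$ for $j\le p_0$, followed by $\hb_n$. Let
$\bb_n=(1,\dots,1,0)'$, $\D=\bb_n'/p_0$, $\gamma=6$, $\lambda_n=2t_nn^{-1/2}$,
with $N(0,1)$ errors. Then $\|\bn\|p_0/\sqrt n=t_n$.
\end{example}

\begin{example}[symmetrized residuals]
Let $\X_1$ consist of the $p_0=n/2$ columns $\hb_j$ that are constant on each
pair $\{2k-1,2k\}$, starting with $\hb_1$, and add one other $\hb_j$ to form
$\X$. Take $\bb_n=(1,\dots,1,0)'$, $\D=(1,0,\dots,0)$, $\gamma=9$,
$\lambda_n=n^{-2}$, and let $\ep_1+1$ be standard exponential. Then
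$\ell_np_0/\sqrt n=1/2$.
\end{example}

\begin{theorem}\label{thm-neg}
For $k=1,2,3$, Example $k$ satisfies \textup{(C.1)$'$--(C.6)$'$} and
\textup{(C.8)}, and the summands of $\Theta_n$ other than the $k$th are
$o(L^{-4})$. Nevertheless, \eqref{soc} fails in each example.
\end{theorem}

\begin{remark}
The examples can be traced to two places in Section 7 of CL. First, the bootstrap
EE contains an estimate of $\bn$, whose error is left out when the two EEs are
compared; in Example 1 that error has order $\kappa_n/\sqrt n$. Second, Lemma 7.3
of CL assumes $n^{-1}\sum_i\|\C_{11}^{-1/2}\xb_i^{(1)}\|^5=O(1)$, where
$\xb_i^{(1)\prime}$ is the $i$th row of $\X_1$. This forces $p_0$ to be bounded,
because the corresponding average of squares equals $p_0$.
\end{remark}

\section{Proofs}

\subsection{Notation}
Dividing the responses by $\sigma$ and $\lambda_n$ by $\sigma^{1+\gamma}$ does
not change $\R_n$ or $\R_n^*$, so we take $\sigma=1$. Conditions (C.2)--(C.6) are
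in force and $n$ is large.

The sample and the resample are treated together. Fix $M>\E\ep_1^6$. A
\emph{model} is a triple $(\tht,s,F)$ in which $|\theta_j-\beta_j|\le|\beta_j|/2$
for all $j\le p$, $s\in[1/2,2]$, and $F$ is a law with mean $0$, variance $1$ and
sixth moment at most $M$. Its data are $\yb=\X\tht+s\Z$, with $Z_1,\dots,Z_n$
i.i.d.\ from $F$. From these data we compute the OLS estimator $\widetilde\tht$,
the ALASSO estimator $\widehat\tht$, the residual variance $\widehat s^{\,2}$,
$\T=\sqrt n\,\D(\widehat\tht-\tht)$ and $\R=\T/\widehat s$. We also put
\[
\Sv=\A\Z,\qquad V=(\|\Z\|^2-p_0)/n,\qquad \mb_0=n^{-1/2}(\I-\Hb)\one .
\]
The sample corresponds to $(\bb_n,1,F_0)$, where $F_0$ is the law of $\ep_1$. The
resample corresponds to $(\widehat\bb_n,\widehat\sigma_n,\widehat F)$, where
$\widehat F$ is the empirical law of the $\check e_i/\widehat\sigma_n$. We call a
law $F$ as above \emph{regular} if
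\begin{equation}\label{reg}
\Bigl|\int e^{\iota(tz+uz^2)}\,dF(z)\Bigr|\le e^{-c_0\min(t^2,1)}
\qquad\text{for }|t|\le n,\ |u|\le c_0 ,
\end{equation}
with a constant $c_0>0$ chosen in Lemma~\ref{lem-res}. Constants never depend on
the model. Zolotarev's metric is
\[
\zeta(F,G)=\sup\Bigl\{\Bigl|\int f\,d(F-G)\Bigr|:
f\in C^3(\mathbb R),\ |f'''|\le1\Bigr\}.
\]

By the Schur complement formula,
$(\C_{11}^{-1})_{jj}\le(\C^{-1})_{jj}=n^{-1}\sum_i\tilde x_{i,j}^2\le K$. With
(C.3) and (C.6), this gives
\[
\|\mb_j\|\le K,\qquad\|\gb_j\|\le K,\qquad\|\bn\|\le Kn^{-\delta}.
\]
Expanding the powers shows that, for any vector $\mathbf w$ and matrix
$\mathbf Q$,
\begin{equation}\label{mom}
\E(\mathbf w'\Z)^6\le K\|\mathbf w\|^6,\qquad
\Var(\Z'\mathbf Q\Z)\le K\textstyle\sum_{i,k}Q_{ik}^2 .
\end{equation}
We use the inequality of Fuk and Nagaev (1971) in the form
\begin{equation}\label{fn}
\pr(|\mathbf w'\Z|>x)\le Kx^{-6}\textstyle\sum_iw_i^6
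+2\exp(-cx^2/\|\mathbf w\|^2),\qquad x>0 .
\end{equation}
Finally, for $B\in\cC_q$, the standard Gaussian measure of the shell
$(\partial B)^w=\{\xb:\dist(\xb,\partial B)\le w\}$ is at most $K(q)w$
[Bhattacharya and Ranga Rao (1976), Section 3].

\subsection{Auxiliary results}

The first lemma solves the minimization problem.

\begin{lemma}\label{lem-kkt}
In any model, the following hold outside an event of probability at most $K/n$.
We have $\widehat\theta_j=0$ for $j>p_0$. There is a vector $\rb$ in the range of
$\Hb$, with $\|\rb\|\le K\lambda_nn^{b\gamma+(a-1)/2}\sqrt{p_0}\le1$, such that
\begin{equation}\label{kkt}
\sqrt n(\widehat\theta_j-\theta_j)=\mb_j'(s\Z-\rb)\ \ (j\le p_0),\quad
\T=\A(s\Z-\rb),\quad \yb-\X\widehat\tht=s(\I-\Hb)\Z+\rb .
\end{equation}
Moreover,
\begin{align}
\|\T-s\Sv+\bn\|&\le K\sum_{j\le p_0}\kappa_{j,n}
\Bigl\{|\theta_j-\beta_j|+\frac{L+|\mb_j'\Z|}{\sqrt n}\Bigr\},\label{num}\\
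|\widehat s^{\,2}/s^2-V|&\le\frac Kn
\bigl\{1+|\Z'\Hb\Z-p_0|+(\mb_0'\Z)^2\bigr\},\label{den}\\
|\widehat s^{\,2}/s^2-1+p_0/n|&\le1/4 .\label{crude}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{fn} and (C.2), with probability at least $1-K/n$ the $2p$ sums
$n^{-1/2}\sum_ix_{i,j}Z_i$ and $n^{-1/2}\sum_i\tilde x_{i,j}Z_i$ all lie in
$[-L,L]$. On this event, $\|\Hb\Z\|^2\le Kn^ap_0L^2$ and
$\max_j|\widetilde\theta_j-\theta_j|\le2L/\sqrt n$. Since $b<1/2$, it follows
that $|\widetilde\theta_j-\beta_j|\le3|\beta_j|/4$ for $j\le p_0$.

For the moment, let $\widehat\tht$ minimize the criterion among vectors supported
on $\{1,\dots,p_0\}$, and put $\mathbf e=\yb-\X\widehat\tht$. Then
$\X_1'\mathbf e=\lambda_n\bm\xi/2$ with $\xi_j=z_j|\widetilde\theta_j|^{-\gamma}$,
where $|z_j|\le1$, and $z_j=\sgn\widehat\theta_j$ if $\widehat\theta_j\ne0$. This
is \eqref{kkt} with $\rb=\frac12\lambda_n\X_1(\X_1'\X_1)^{-1}\bm\xi$. The bound
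on $\rb$ follows from $|\xi_j|\le Kn^{b\gamma}$, (C.2) and (C.6). For $j>p_0$,
the second inequality of (C.6) gives
\[
n^{-1/2}\Bigl|\sum_ix_{i,j}e_i\Bigr|\le2L+K(\|\Hb\Z\|+1)\le KLn^ap_0
<\frac{\lambda_n}{2\sqrt n}\Bigl(\frac{\sqrt n}{2L}\Bigr)^\gamma
\le\frac{\lambda_n}{2\sqrt n}|\widetilde\theta_j|^{-\gamma}.
\]
Thus $\widehat\tht$ satisfies the optimality conditions of the unrestricted
problem. By strict convexity, it is the ALASSO estimator.

If $z_j\ne\sgn\beta_j$, then $|\widehat\theta_j-\beta_j|\ge|\beta_j|$. With the
mean value theorem, this yields
\[
\bigl|\xi_j-\sgn(\beta_j)|\beta_j|^{-\gamma}\bigr|
\le K|\beta_j|^{-\gamma-1}
\bigl(|\widetilde\theta_j-\beta_j|+|\widehat\theta_j-\beta_j|\bigr).
\]
Since $\A\rb=\frac12\lambda_nn^{-1/2}\sum_j\xi_j\gb_j$, we obtain \eqref{num}.
Inequality \eqref{den} follows from
\[
n\widehat s^{\,2}=s^2(\|\Z\|^2-\Z'\Hb\Z)+\|\rb\|^2
-(s\,\mb_0'\Z+n^{-1/2}\one'\rb)^2 .
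\]
By \eqref{mom}, both $V-1+p_0/n$ and the right side of \eqref{den} have second
moment at most $K/n$. Chebyshev's inequality now gives \eqref{crude}.
\end{proof}

In the next three lemmas we also assume (C.7). Fix a smooth function
$\rho:\mathbb R\to[1/2,2]$ with bounded derivatives such that $\rho(v)=v^{-1/2}$
on $[1/2,3/2]$. Let $(N_0,\N)$ be standard normal in
$\mathbb R\times\mathbb R^q$ and independent of $\Z$. Our substitute for $\R$ is
\[
\Y=\Y_F=(\Sv-\bn)\,\rho(V+\tau N_0)+\tau\N,\qquad\tau=L/n .
\]
Its law depends on the model only through $F$.

By (C.7), $\max_i\|\ab_i\|\le\ell_n^{1/3}\le1/L$. There is a partition of
$\{1,\dots,n\}$ into blocks $J_1,\dots,J_4$ with
$\sum_{i\in J_k}\ab_i\ab_i'\ge c\I$ for each $k$. Indeed, if the indices are
assigned to blocks independently and uniformly, each of these matrices has mean
$\A\A'/4$, and its entries have variance at most $\sum_i\|\ab_i\|^4\to0$. Fix
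such a partition. Also fix a real Schwartz function $\chi$ on $\mathbb R^q$ whose
Fourier transform equals $1$ on the unit ball, and put
$\chi_L(\xb)=L^q\chi(L\xb)$.

\begin{lemma}\label{lem-smooth}
Let $F$ be regular and $B\in\cC_q$.
\begin{enumerate}
\item[\textup{(a)}] $|\pr(\Y\in B)-\E h(\Y)|\le K/n$, where
$h(\yb)=\int_B\chi_L(\xb-\yb)\,d\xb$.
\item[\textup{(b)}] If $W\ge0$ is a function of $\{Z_i:i\notin J_k\}$ for some
$k$, then
\[
\pr\bigl(\dist(\Y,\partial B)\le W\bigr)\le K(L\,\E W+1/n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\{Z_i:i\notin J_k\}$. Write $\E_k$ for the conditional expectation,
$\mu$ for the conditional law of $\Y$ and $\widehat\mu$ for its characteristic
function. Let $L/2\le\|\tb\|\le2n$ and $|u|\le c_0n$, and put
$\bar\tb=L\tb/(2\|\tb\|)$. Since $\|\ab_i\|\le1/L$, we have $|\tb'\ab_i|\le n$
and $\min\{(\tb'\ab_i)^2,1\}\ge(\bar\tb'\ab_i)^2$. By independence and
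\eqref{reg},
\begin{equation}\label{joint}
\bigl|\E_ke^{\iota(\tb'\Sv+uV)}\bigr|
\le\exp\Bigl\{-c_0\sum_{i\in J_k}(\bar\tb'\ab_i)^2\Bigr\}\le e^{-cL^2}.
\end{equation}
Now let $L\le\|\tb\|\le n$, and let $\phi_\tau$ be the density of $\tau N_0$.
Integrating over the value $v$ of $V+\tau N_0$ gives
\[
|\widehat\mu(\tb)|\le\int\bigl|\E_ke^{\iota\rho(v)\tb'\Sv}\phi_\tau(v-V)\bigr|\,dv .
\]
Insert $\phi_\tau(v-V)=(2\pi)^{-1}\int e^{\iota u(V-v)-\tau^2u^2/2}\,du$. Using
\eqref{joint} for $|u|\le c_0n$ and the Gaussian factor for $|u|>c_0n$, we see
that the integrand is at most $\alpha=e^{-cL^2}$, for a new $c$. The range
$|v-\E_kV|\le\alpha^{-1/2}$ thus contributes at most $2\alpha^{1/2}$. The
remaining range contributes at most $K\alpha$, by Chebyshev's inequality for
$V+\tau N_0$. For $\|\tb\|>n$, use
$|\widehat\mu(\tb)|\le e^{-\tau^2\|\tb\|^2/2}$. Altogether,
\[
\int_{\|\tb\|\ge L}|\widehat\mu(\tb)|\,d\tb\le Ke^{-cL^2}.
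\]
The Fourier transform of $\mu-\mu*\chi_L$ vanishes for $\|\tb\|\le L$, so this
signed measure has a density bounded by $Ke^{-cL^2}$. Its variation on the ball
of radius $n$ is therefore at most $K/n$. Outside that ball, the variation is at
most $K(1+\E_k\|\Y\|)/n$ by Markov's inequality. As $\E\|\Y\|\le K$,
\begin{equation}\label{tv}
\E\|\mu-\mu*\chi_L\|_{\mathrm{TV}}\le K/n .
\end{equation}
This proves (a), because $(\mu*\chi_L)(B)=\E_kh(\Y)$.

By the Gaussian shell bound and scaling, the part of $(\partial B)^w$ inside a
ball of radius $m$ has volume at most $Kwm^{q-1}$. Summing over $m=1,2,\dots$
gives $\int_{(\partial B)^w}|\chi|\le Kw$ for every convex $B$. After translating
and scaling $B$, we get $|(\mu*\chi_L)((\partial B)^w)|\le KLw$. Take $w=W$,
which is constant under the conditioning, and use \eqref{tv} to obtain (b).
\end{proof}

\begin{lemma}\label{lem-approx}
In any model with $F$ regular,
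$\sup_{B\in\cC_q}|\pr(\R\in B)-\pr(\Y_F\in B)|\le KL\,w(\tht,s)$, where
\[
w(\tht,s)=\|\bn\|\,|s-1|+\sum_{j\le p_0}\kappa_{j,n}|\theta_j-\beta_j|
+\frac{L\kappa_n}{\sqrt n}+\frac{L^2+\sqrt{p_0}}n .
\]
\end{lemma}

\begin{proof}
Outside an event of probability $K/n$, the conclusions of Lemma~\ref{lem-kkt}
hold and $|N_0|,\|\N\|\le L$. Then $\R=(\T/s)\rho(\widehat s^{\,2}/s^2)$, by
\eqref{crude} and \eqref{ell}. Since $\rho$ is bounded and Lipschitz, \eqref{num}
and \eqref{den} give
\[
\|\R-\Y\|\le K\Bigl[w(\tht,s)+\sum_{j\le p_0}\frac{\kappa_{j,n}|\mb_j'\Z|}{\sqrt n}
+\frac{1+\|\Sv\|}n\bigl\{L^2+|\Z'\Hb\Z-p_0|+(\mb_0'\Z)^2\bigr\}\Bigr].
\]
Write $\Z=\Z^{(1)}+\dots+\Z^{(4)}$, with $\Z^{(k)}$ supported on $J_k$, and
substitute
\begin{gather*}
|\mb_j'\Z|\le\sum_k|\mb_j'\Z^{(k)}|,\qquad
\|\Sv\|\le\sum_k\|\A\Z^{(k)}\|,\qquad
(\mb_0'\Z)^2\le4\sum_k(\mb_0'\Z^{(k)})^2,\\
|\Z'\Hb\Z-p_0|\le\sum_{k,l}
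\bigl|\Z^{(k)\prime}\Hb\Z^{(l)}-\E\,\Z^{(k)\prime}\Hb\Z^{(l)}\bigr| .
\end{gather*}
By \eqref{mom}, the summands in the first line have bounded second moments, and
those in the second line have second moments at most $Kp_0$. After multiplying
out, no term involves more than three of the four blocks. Hence
$\|\R-\Y\|\le W_1+\dots+W_4$, where $W_k\ge0$ does not involve block $J_k$ and,
by the Cauchy--Schwarz inequality, $\E W_k\le Kw(\tht,s)$. If exactly one of $\R$
and $\Y$ lies in $B$, then $\dist(\Y,\partial B)\le4W_k$ for some $k$. Now apply
Lemma~\ref{lem-smooth}(b).
\end{proof}

The next lemma takes the place of both Edgeworth expansions.

\begin{lemma}\label{lem-swap}
If $F$ and $G$ are regular, then
\[
\sup_{B\in\cC_q}|\pr(\Y_F\in B)-\pr(\Y_G\in B)|
\le KL^3\{\ell_n\,\zeta(F,G)+1/n\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-smooth}(a), it is enough to compare $\E\Psi(\Sv,V)$ under $F$
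and $G$, where
\[
\Psi(\xb,v)=\E h\bigl((\xb-\bn)\rho(v+\tau N_0)+\tau\N\bigr).
\]
The derivatives of $h$ of order at most three are bounded by $KL^3$. So a
derivative of $\Psi$ of order at most three, taken $m$ times in $v$, is bounded
by $KL^3(1+\|\xb\|)^m$.

Change the laws of $Z_1,\dots,Z_n$ from $F$ to $G$ one at a time. At step $i$,
let $(\Sv_i,V_i)$ be the current $(\Sv,V)$ with $Z_i$ set to zero; note that
$\E\|\Sv_i\|^2\le K$. Put $f_0(z)=\E\Psi(\Sv_i+\ab_iz,V_i)$ and
$f_1(z)=\E\,\partial_v\Psi(\Sv_i+\ab_iz,V_i)$. Taylor's formula, applied first in
$v$ and then to $f_1$, gives
\[
\E\Psi\Bigl(\Sv_i+\ab_iz,V_i+\frac{z^2}n\Bigr)
=\Bigl[f_0(z)+\frac{f_1(0)z^2+f_1'(0)z^3}n\Bigr]
+O\Bigl(L^3(1+z^6)\Bigl\{\frac1{n^2}+\frac{\|\ab_i\|^2}n\Bigr\}\Bigr).
\]
The third derivative of the function in square brackets is bounded by
$KL^3(\|\ab_i\|^3+\|\ab_i\|/n)$. Integrating against $F-G$, we find that step $i$
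costs at most
\[
KL^3\bigl\{(\|\ab_i\|^3+\|\ab_i\|/n)\,\zeta(F,G)+n^{-2}+\|\ab_i\|^2/n\bigr\}.
\]
Sum over $i$, using $\sum_i\|\ab_i\|^2\le K$ and
$\sum_i\|\ab_i\|/n\le Kn^{-1/2}\le K\ell_n$.
\end{proof}

It remains to show that the resample comes from a model close to the true one.

\begin{lemma}\label{lem-res}
Assume \textup{(C.8)} and $p_0L=o(n)$. For a suitable $c_0$, the law $F_0$ is
regular and, with probability tending to one,
$(\widehat\bb_n,\widehat\sigma_n,\widehat F)$ is a model with $\widehat F$
regular. Moreover,
\begin{gather}
\widehat\sigma_n^2=1-p_0/n+O_p(n^{-1/2}),\qquad
\sum_{j\le p_0}\kappa_{j,n}|\widehat\beta_j-\beta_j|=O_p(\kappa_n/\sqrt n),
\label{est}\\
\zeta(\widehat F,F_0)=O_p(L/\sqrt n+p_0/n).\label{zeta}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Parameters and moments.} We work on the event of Lemma~\ref{lem-kkt} for
the sample. Then \eqref{est} follows from \eqref{kkt}, \eqref{den} and
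\eqref{mom}. By \eqref{kkt} and \eqref{fn}, the probability that
$|\widehat\beta_j-\beta_j|>|\beta_j|/2$ for some $j$ is at most
$K\omega_n+2p_0\exp(-cn^{1-2b})+K/n$, which tends to zero.

Write $\check e_i=\ep_i-d_i$. By \eqref{kkt}, $\db$ lies in the span $\mathcal M$
of $\one$ and the columns of $\X_1$, and
\[
\db=\mathbf Q\eb+\rb_0,\qquad\mathbf Q=\Hb+n^{-1/2}\one\mb_0',\qquad\|\rb_0\|\le1 .
\]
The rows of $\mathbf Q$ have norm at most $2$, and their squared norms sum to at
most $4p_0$. So \eqref{mom} and $\max_i|\ep_i|=O_p(\sqrt n)$ yield
\begin{equation}\label{d}
\sum_i(d_i^2+d_i^6)=O_p(p_0),\qquad
\sum_i(|\ep_i|+|d_i|)d_i^2=O_p(p_0+\sqrt n).
\end{equation}
In particular, the moments of $\widehat F$ up to order six converge in
probability to those of $F_0$. Thus the resample comes from a model, with
probability tending to one.

\emph{Regularity.} Cram\'er's condition excludes two-point laws, so the
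covariance matrix of $(\ep_1,\ep_1^2)$ is nonsingular. By Taylor's formula and
the convergence of moments, there is a $t_0>0$ such that the left side of
\eqref{reg} is at most $1-c(t^2+u^2)$ for $|t|,|u|\le t_0$. This holds for $F_0$
and, with probability tending to one, for $\widehat F$. Replacing $u$ by $0$
changes the left side of \eqref{reg} by at most $|u|$. It is therefore enough to
bound the ordinary characteristic functions away from one in modulus on
$t_0\le|t|\le n$.

By (C.5), there is a $c_1>0$ with $|\E e^{\iota t\ep_1}|\le1-3c_1$ for
$|t|\ge t_0/2$. This settles $F_0$. For such a $t$ and any \emph{fixed} vector
$\db$, Hoeffding's (1963) inequality for the real and imaginary parts gives
\[
\pr\Bigl(\Bigl|n^{-1}\sum_ie^{\iota t(\ep_i-d_i)}\Bigr|>1-2c_1\Bigr)
\le4e^{-c_1^2n/4}.
\]
The set $\{(t,\db):t_0/2\le|t|\le2n,\ \db\in\mathcal M,\ \|\db\|\le n\}$ has an
$n^{-2}$-net with at most $n^{Kp_0}=e^{o(n)}$ points, so we may take a union
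bound over the net. For the actual $\db$, moving $(t,\db)$ to the nearest net
point changes the average by at most $n^{-2}\widehat\sigma_n+2/n=o_p(1)$. Since
$\widehat\sigma_n\to1$ in probability, this settles $\widehat F$.

\emph{The distance $\zeta$.} The laws $\widehat F$ and $F_0$ have the same first
two moments, so we may assume $f(0)=f'(0)=f''(0)=0$. Then $|f''(z)|\le|z|$ and
$|f'(z)|\le z^2$. By \eqref{est}, \eqref{d} and Taylor's formula, uniformly in
$f$,
\begin{equation}\label{taylor}
\int f\,d\widehat F=\frac1n\sum_if(\ep_i)-\frac1n\sum_if'(\ep_i)d_i
+O_p\Bigl(\frac1{\sqrt n}+\frac{p_0}n\Bigr).
\end{equation}
Write $f=\int f'''(t)k_t\,dt$, where $k_t(z)=\frac12\sgn(t)(z-t)^2$ if $t$ lies
between $0$ and $z$, and $k_t(z)=0$ otherwise. Put $\langle t\rangle=1+|t|$. As
$\E\ep_1^6<\infty$,
\[
\E k_t(\ep_1)^2\le K\langle t\rangle^{-2},\qquad
\E|k_t(\ep_1)|+\E k_t'(\ep_1)^2\le K\langle t\rangle^{-4}.
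\]
For the first sum in \eqref{taylor}, it follows that
\[
\E\sup_f\Bigl|\frac1n\sum_if(\ep_i)-\E f(\ep_1)\Bigr|
\le K\int\min\{n^{-1/2}\langle t\rangle^{-1},\langle t\rangle^{-4}\}\,dt
\le\frac{KL}{\sqrt n}.
\]
For the second, let $\mathbf U(f)$ be the projection onto $\mathcal M$ of the
vector with entries $f'(\ep_i)-\E f'(\ep_1)$. Since $\db\in\mathcal M$ and
$\sum_id_i=\sum_i\ep_i$,
\[
\Bigl|\sum_if'(\ep_i)d_i\Bigr|\le\Bigl|\sum_i\ep_i\Bigr|+\|\mathbf U(f)\|\,\|\db\| .
\]
Now $\E\|\mathbf U(k_t)\|^2=\dim(\mathcal M)\Var k_t'(\ep_1)$, and so
$\E\sup_f\|\mathbf U(f)\|\le\int\E\|\mathbf U(k_t)\|\,dt\le K\sqrt{p_0}$. By
\eqref{d}, the last display is $O_p(\sqrt n+p_0)$, uniformly in $f$. This proves
\eqref{zeta}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
By \eqref{ell} and (C.7), $p_0/n=o(L^{-4})$, so Lemma~\ref{lem-res} applies. Use
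Lemma~\ref{lem-approx} for the sample and, given the data, for the resample. Then
use Lemma~\ref{lem-swap} for $F_0$ and $\widehat F$. With probability tending to
one,
\[
\Delta_n^*\le KL\{w(\bb_n,1)+w(\widehat\bb_n,\widehat\sigma_n)\}
+KL^3\{\ell_n\zeta(\widehat F,F_0)+1/n\}.
\]
By \eqref{est}, \eqref{zeta} and \eqref{ell}, the right side is
$O_p(L^4\Theta_n/\sqrt n+L\sqrt{p_0}/n)$, which is $o_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of \eqref{omega} and Corollary~\ref{cor}]
The first bound in \eqref{omega} follows from $\|\mb_j\|\le K$. Each row of
$\C_{11}^{-1}$ has Euclidean norm at most $Kn^{a/2}$, hence $\ell_1$ norm at most
$K(p_0n^a)^{1/2}$. Minkowski's inequality and (C.2) then give
$\sum_im_{j,i}^6\le Kp_0^3n^{3a-2}$. The second bound follows because $a+2b\le1$.

Let $\Gamma=\sum_j\|\gb_j\|$, so that $\Gamma\le K\min\{p_0,(p_0n^a)^{1/2}\}$.
Minkowski's inequality gives $\sum_i\|\ab_i\|^6\le K\Gamma^6n^{-2}$. By
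H\"older's inequality and (C.6),
\[
\ell_n\le K\Gamma^{3/2}n^{-1/2},\qquad
\|\bn\|\le Kn^{-\delta}\Gamma/p_0,\qquad\kappa_n\le Kn^{b-\delta}.
\]
In both cases (a) and (b), $\Theta_n$ is therefore bounded by a negative power of
$n$, and (C.8) follows from \eqref{omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-neg}]
In Examples 1 and 3, $\C=\I$. In Example 2, $\C_{11}$ has eigenvalue $1/p_0$ on
$\one$ and eigenvalue $1$ on its orthogonal complement. There $\gb_j=1$, and the
columns of $\X_1\C_{11}^{-1}$ are $\hb_{j+1}-\bar\hb+\hb_1$. So in all three
cases $\C_{12}=\mathbf 0$, $|x_{i,j}|\le3$, $|\tilde x_{i,j}|\le3$,
$m_{j,i}=n^{-1/2}\tilde x_{i,j}$ and $\ab_i=n^{-1/2}$. The errors have densities
and all moments. The claims about the conditions now follow by substitution, with
$\delta=1/8$ and $(a,b)=(0,1/4)$, $(3/4,0)$, $(0,0)$, respectively. Below, $\Phi$
and $\phi$ are the standard normal distribution function and density.

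\emph{Example 1.} Here
$\widehat\theta_1=\sgn(\widetilde\theta_1)
\{|\widetilde\theta_1|-\lambda_n/(2n\widetilde\theta_1^{\,2})\}_+$, which is a
nondecreasing function of $\widetilde\theta_1=\theta_1+s\Sv/\sqrt n$. For
$\theta_1>0$, it follows that $\R\le0$ if and only if $s\Sv\le x(\theta_1)$,
where $x(\theta)$ is the positive root of
\[
x=t_nn^{-3/4}(\theta+x/\sqrt n)^{-2}.
\]
When $\theta/\beta_1\to1$, we have $x(\theta)\to0$ and, by implicit
differentiation, $x'(\theta)=-2t_n(1+o(1))$. Also
$\widehat\beta_1-\beta_1=\T_n/\sqrt n$ and $\widehat\sigma_n=1+O_p(n^{-1/2})$.
The Berry--Esseen theorem, applied under $\ps$, gives
\begin{align*}
\ps(\R_n^*\le0)-\pr(\R_n\le0)
&=\Phi\bigl(x(\widehat\beta_1)/\widehat\sigma_n\bigr)-\Phi\bigl(x(\beta_1)\bigr)
+O_p(n^{-1/2})\\
&=-2\phi(0)\,t_nn^{-1/2}\{\T_n+o_p(1)\}.
\end{align*}
As $\T_n$ converges in law to $N(0,1)$, this is not even $O_p(n^{-1/2})$.

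\emph{Example 2.} Here $\bn=t_nn^{-1/4}$ and $\kappa_n=2t_nn^{-1/4}$. On the event
used to prove Lemma~\ref{lem-kkt}, $|\mb_j'\Z|\le L$ for $1\le j\le p_0$. Hence
$\max_j|\widehat\beta_j-\beta_j|\le KL/\sqrt n$ with probability tending to one.
For the sample and for the resample, \eqref{num} then gives
$\T=s\Sv-\bn+o(n^{-1/2})$ outside an event of probability $K/n$. By \eqref{est},
$\widehat\sigma_n^2=1-n^{-1/4}+O_p(n^{-1/2})$. The Berry--Esseen theorem yields
\[
\ps(\R_n^*\le0)-\pr(\R_n\le0)
=\Phi(\bn/\widehat\sigma_n)-\Phi(\bn)+O_p(n^{-1/2})
=\{\phi(0)/2+o_p(1)\}\,t_nn^{-1/2}.
\]

\emph{Example 3.} Here $\|\rb\|\le Kn^{-2}$. By \eqref{kkt}, the centered
residuals equal $\pm(\ep_{2k-1}-\ep_{2k})/2$, $k\le n/2$, up to $O(n^{-2})$. By
the law of large numbers and \eqref{kkt}, with probability tending to one the
resample comes from a model, if $M$ is large enough. On that event,
Lemma~\ref{lem-kkt} shows that, outside $\ps$-probability $K/n$, the statistic
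$\T_n^*$ is within $Kn^{-3/2}$ of a symmetric random variable and the denominator
of $\R_n^*$ is at least $1/4$. Therefore
\[
\ps(\R_n^*\le-1/n)\le1/2+K/n .
\]
For the sample, \eqref{crude} gives $1/2\le\widehat\sigma_n\le1$ outside
probability $K/n$, so that
\[
\pr(\R_n\le-1/n)\ge\pr\Bigl(n^{-1/2}\sum_i\ep_i\le-2/n\Bigr)-\frac Kn
=\frac12+\frac{1+o(1)}{3\sqrt{2\pi n}} .
\]
The last step uses $\E\ep_1^3=2$ and the classical formula
$\pr(n^{-1/2}\sum_i\ep_i\le x)=\Phi(x)+\E\ep_1^3(1-x^2)\phi(x)/(6\sqrt n)
+o(n^{-1/2})$, valid uniformly in $x$ for nonlattice laws with a third moment
[Feller (1971), Section XVI.4]. Thus \eqref{soc} fails here too.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}\textsc{Bally, V., Caramellino, L.} and \textsc{Poly, G.} (2018).
Convergence in distribution norms in the CLT for non identical distributed random
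variables. \textit{Electron. J. Probab.} \textbf{23}. arXiv:1606.01629.

\textsc{Bhattacharya, R. N.} and \textsc{Ranga Rao, R.} (1976). \textit{Normal
Approximation and Asymptotic Expansions}. Wiley, New York.

\textsc{Bickel, P. J.} and \textsc{Freedman, D. A.} (1983). Bootstrapping
regression models with many parameters. In \textit{A Festschrift for Erich L.
Lehmann} 28--48. Wadsworth, Belmont, CA.

\textsc{Callaert, H.} and \textsc{Janssen, P.} (1978). The Berry--Esseen theorem
for $U$-statistics. \textit{Ann. Statist.} \textbf{6} 417--421.

\textsc{Chatterjee, A.} and \textsc{Lahiri, S. N.} (2013). Rates of convergence
of the Adaptive LASSO estimators to the Oracle distribution and higher order
refinements by the bootstrap. \textit{Ann. Statist.} \textbf{41} 1232--1259.
arXiv:1307.1952.

\textsc{Chen, L. H. Y.} and \textsc{Shao, Q.-M.} (2007). Normal approximation for
nonlinear statistics using a concentration inequality approach.
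\textit{Bernoulli} \textbf{13} 581--599.

\textsc{Das, D., Chatterjee, A.} and \textsc{Lahiri, S. N.} (2019). Higher order
refinements by bootstrap in Lasso and other penalized regression methods.
arXiv:1909.06649.

\textsc{Das, D., Gregory, K.} and \textsc{Lahiri, S. N.} (2019). Perturbation
bootstrap in adaptive Lasso. \textit{Ann. Statist.} \textbf{47} 2080--2116.
arXiv:1703.03165.

\textsc{Deng, H.} and \textsc{Zhang, C.-H.} (2020). Beyond Gaussian
approximation: Bootstrap for maxima of sums of independent random vectors.
\textit{Ann. Statist.} \textbf{48} 3643--3671.

\textsc{El Karoui, N.} and \textsc{Purdom, E.} (2018). Can we trust the bootstrap
in high-dimensions? The case of linear models. \textit{J. Mach. Learn. Res.}
\textbf{19}. arXiv:1608.00696.

\textsc{Feller, W.} (1971). \textit{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. Wiley, New York.

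\textsc{Fuk, D. Kh.} and \textsc{Nagaev, S. V.} (1971). Probability inequalities
for sums of independent random variables. \textit{Theory Probab. Appl.}
\textbf{16} 643--660.

\textsc{Hoeffding, W.} (1963). Probability inequalities for sums of bounded
random variables. \textit{J. Amer. Statist. Assoc.} \textbf{58} 13--30.

\textsc{Lindeberg, J. W.} (1922). Eine neue Herleitung des Exponentialgesetzes in
der Wahrscheinlichkeitsrechnung. \textit{Math. Z.} \textbf{15} 211--225.

\textsc{Shao, Q.-M.} and \textsc{Zhang, Z.-S.} (2022). Berry--Esseen bounds for
multivariate nonlinear statistics with applications to M-estimators and
stochastic gradient descent algorithms. \textit{Bernoulli} \textbf{28}
1548--1576.

\textsc{Wainwright, M. J.} (2009). Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\textit{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

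\textsc{Zhilova, M.} (2020). Nonclassical Berry--Esseen inequalities and accuracy
of the bootstrap. \textit{Ann. Statist.} \textbf{48} 1922--1939.

\textsc{Zolotarev, V. M.} (1976). Approximation of distributions of sums of
independent random variables with values in infinite-dimensional spaces.
\textit{Theory Probab. Appl.} \textbf{21} 721--737.

\textsc{Zou, H.} (2006). The adaptive lasso and its oracle properties.
\textit{J. Amer. Statist. Assoc.} \textbf{101} 1418--1429.

\endgroup
\end{document}
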